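# Ties and the Complexity of Maximum A Posteriori Inference in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which leaf distributions make maximum a posteriori inference hard in sum-product networks. At height two, the problem is known to be NP-hard to approximate within $m^{\varepsilon}$ for every $\varepsilon<1$, where $m$ is the number of mixture components. We show that this hardness requires leaves whose most probable values are tied or nearly tied. If variables have $k$ values and the mode of every leaf wins by a relative margin $\gamma$, the problem can be solved *exactly* in time $m^{O(\log k/\gamma)}$ times a polynomial. This exponent is optimal under the Exponential Time Hypothesis. We then classify all finite sets of allowed leaves: each gives either a polynomial-time problem or one that is NP-hard to approximate within a fixed power of $m$. For deeper networks, excluding ties postpones the known hardness results by exactly one level. Finally, we show that height-two networks over binary variables become tractable, with high probability, when Laplace noise of constant scale is added to the log-odds of their leaves.

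## 1 Introduction

A probabilistic model is often used to complete a partial observation in the most probable way. This task is known as maximum a posteriori (MAP) inference. Sum-product networks (SPNs) [18] give marginal probabilities in linear time, but MAP is hard even for the shallowest nontrivial ones. These have height two and represent mixtures of product distributions.

NP-hardness at height two follows from a result of de Campos on naive Bayes models [6, 17]. Conaty, Mauá and de Campos [5] showed that a mixture of $m$ products admits an $m$-approximation, and no $m^\varepsilon$-approximation with $\varepsilon<1$ unless P = NP. At height three they ruled out the factor $2^{s^\varepsilon}$, where $s$ is the input size (see also [13]). On the positive side, MAP is tractable in selective networks, in which the children of every sum have disjoint supports [17]. It has an approximation scheme when $m$ and the domain sizes are bounded [6]. It can also be solved by sampling when the optimal probability is at least inverse polynomial [19].

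The height-two reductions of [5, 6] use only the leaf probabilities $0$, $1/2$ and $1$. The uniform leaves look like padding: they let a component ignore most of the variables. In this paper we ask whether they are needed. For example, is MAP still hard if every leaf is a Bernoulli distribution with parameter $1/4$ or $3/4$?

We show that this case is solvable exactly in polynomial time, for any number of components and any weights. Allowing the single further parameter $1/2$ restores the full $m^\varepsilon$-inapproximability. The reason is a counting theorem. Suppose that in each leaf the second largest probability is at most $1-\gamma$ times the largest. Then, as the weights range over all possible values, at most

$$m^{(3+\ln(k-1))/\gamma}$$

configurations are ever optimal, where $k$ is the domain size. The number of variables does not appear in the bound. These configurations can be listed by linear programming.

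We prove that the exponent has the right order, and we derive a dichotomy for every finite set of leaves over every finite domain. Table 1 shows the consequences at each height. We also prove a smoothed polynomial bound, which needs no margin assumption.

| Height | Arbitrary leaves [5]: lower bound | Upper bound | Leaves with a margin: lower bound | Upper bound |
|---|---|---|---|---|
| $2$ | $d^\varepsilon$ | $d$ | $\mathbf 1$ | $\mathbf 1$ |
| $3$ | $2^{s^\varepsilon}$ | $2^s$ | $d^\varepsilon$ | $d$ |
| $\ge4$ | $2^{s^\varepsilon}$ | $2^s$ | $2^{s^\varepsilon}$ | $2^s$ |

*Table 1: Best polynomial-time approximation factors, for fixed domain size and margin. Here $d$ is the number of children of the root, $s$ is the input size, and $\varepsilon<1$ is arbitrary.*

Our algorithm belongs to a known family. De Campos [6] propagates Pareto sets of partial solutions, and the stronger pruning that we use is standard for partially observable Markov decision processes [4]. Our contribution is the proof that few partial solutions survive. Bounding such an enumeration by an entropy argument follows Grohe and Marx [7], and Marx [12] applied related ideas to consensus problems on strings. Montúfar and Morton [15] studied the modes of a fixed mixture of products, whereas we count global maxima over all weights. For continuous kernel mixtures, quasi-polynomial approximation schemes for the mode appear in [10, 11].

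Section 2 fixes notation. Section 3 contains the worst-case results, Section 4 treats perturbed networks, and Section 5 concludes.

## 2 Sum-Product Networks

The variables $X_1,\dots,X_n$ take values in a set $D$ of size $k\ge2$. Smaller domains are padded with values of probability zero. An SPN is built from univariate distributions, its *leaves*, by taking convex combinations of networks over the same variables and products of networks over disjoint variables. Its *height* is the length of a longest path from the root to a leaf. Parameters are rational, and $s$ is the bit length of the input.

**Definition 1 (MAP).** Given an SPN $S$ and values for some of its variables, called the evidence, find a configuration $x$ that agrees with the evidence and maximizes $S(x)$. An $\alpha$-approximation algorithm runs in polynomial time and finds such a configuration with value at least $1/\alpha$ times the maximum.

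At height at most two, the problem is immediate unless the network is a *mixture*

$$S(x)=\sum_{i=1}^m w_i\prod_{j=1}^n p_{ij}(x_j).$$

We call the products its *components*. Evidence only removes variables and changes the weights, and if all weights become zero then every completion is optimal. We therefore omit evidence when discussing mixtures.

**Definition 2 (Margin).** The *margin* of a leaf is $1-p''/p'$, where $p'\ge p''$ are its two largest probabilities. Given $0<\gamma\le1$, a leaf is *flat* if its margin is less than $\gamma$. We write $t_i$ for the number of flat leaves of component $i$.

A uniform leaf has margin $0$, a point mass has margin $1$, and a Bernoulli leaf with parameter $3/4$ has margin $2/3$. Margins do not change under scaling, and it is convenient to put

$$r_{ij}(a)=\frac{p_{ij}(a)}{\max_b p_{ij}(b)},\qquad R_i(x)=\prod_j r_{ij}(x_j),\qquad F_u(x)=\sum_i u_iR_i(x).$$

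Every $R_i$ has maximum $1$, and $S=F_u$ for some nonzero $u\ge0$.

**Definition 3 (Candidate).** A configuration is a *candidate* if it maximizes $F_u$ for some nonzero $u\ge0$.

A margin does not make the usual algorithms exact. Take $m=9^\ell$ equally weighted components and $m$ disjoint blocks of $\ell$ binary variables. Component $i$ has parameter $3/4$ on block $i$ and $1/4$ elsewhere. With $u=(1,\dots,1)$, the mode of any component has value $1+(m-1)/m<2$, while the all-zero configuration has value $\sqrt m$. Max-product and argmax-product [5] both return the mode of a component, so both lose a factor of at least $\sqrt m/2$. This network is not selective, and its largest probability is exponentially small in $n$.

We write $H$ for entropy and $I$ for mutual information, both with natural logarithms.

## 3 Complexity Results

We begin with height two. For each candidate $x$, fix a vector $u$ for which it is optimal, and let

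$$\pi^x_i=\frac{u_iR_i(x)}{F_u(x)}$$

be the posterior probability of component $i$. Comparing $x$ with a mode of $R_i$ gives $F_u(x)\ge u_i$. In particular $F_u(x)>0$, and

$$\pi_i^x\le R_i(x).\tag{1}$$

Comparing $x$ with the configuration obtained by changing $x_j$ to any value $b$ gives

$$\sum_{i:\,\pi^x_i>0}\pi_i^x\,\frac{r_{ij}(b)}{r_{ij}(x_j)}\le1.\tag{2}$$

If no leaf is flat, (1) places every candidate within Hamming distance $(\ln m)/\gamma$ of the mode of some component. This gives only a quasi-polynomial bound on their number. To obtain a polynomial bound we also use (2), through the following inequality for a single variable. Put $\kappa=3+\ln(k-1)$.

**Lemma 1.** *Let $A\in D$ and $Z$ be finite random variables. For each value $z$ of $Z$, let $r_z:D\to[0,1]$ have maximum $1$. Suppose that $r_Z(A)>0$ almost surely, and that*

$$\mathbb E\left[\frac{r_Z(b)}{r_Z(a)}\,\middle|\,A=a\right]\le1$$

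*for every $b$ and every $a$ of positive probability. Let $J=I(A;Z)-\mathbb E\ln r_Z(A)$, and let $f$ be the probability that $r_Z$ is flat. Then $H(A)\le\kappa\,(J/\gamma+f)$.*

*Proof.* Write $q_a=\mathbb P(A=a)$. Call a most probable value $0$, and put $q=1-q_0$. Since $J\ge0$, we may assume $q>0$. Let $\chi_z$ be $1$ if $r_z$ is flat and $0$ otherwise.

We have $J=\mathbb E\ln\frac{\mathbb P(A\mid Z)}{q_A\,r_Z(A)}$. For any positive function $G$, Jensen's inequality, applied conditionally on $Z$, therefore gives

$$J\ \ge\ \mathbb E\ln G(Z,A)-\mathbb E\ln\sum_a q_a\,r_Z(a)\,G(Z,a).\tag{3}$$

First take $G=1$. The sum in (3) is then at most $1$. If $r_z$ is not flat and has mode $c$, the sum is at most $1-\gamma(1-q_c)\le1-\gamma q$. Hence $J\ge(1-f)\gamma q$, and so

$$q\le J/\gamma+f.\tag{4}$$

Next let $v_z=\max\{1-r_z(0),\,\gamma\chi_z\}\in[0,1]$, and take

$$G(z,0)=1,\qquad G(z,a)=1-v_z+v_z/q\quad\text{for }a\ne0.$$

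Since $r_z(0)\le1-v_z+\gamma\chi_z$, the sum in (3) is at most

$$(1-q)\,r_z(0)+q(1-v_z)+v_z\le1+\gamma\chi_z.$$

Concavity of the logarithm gives $\ln G(z,a)\ge v_z\ln(1/q)$ for $a\neq0$. Thus

$$J+\gamma f\ \ge\ \ln(1/q)\sum_{a\ne0}q_a\,\mathbb E[v_Z\mid A=a].\tag{5}$$

We claim that whenever $a\ne0$ and $r_z(a)>0$,

$$\frac{r_z(0)}{r_z(a)}\ge1+\gamma-2v_z.$$

If $v_z\ge\gamma$, the left side is at least $r_z(0)\ge1-v_z$, which suffices. If $v_z<\gamma$, then $r_z$ is not flat and $r_z(0)>1-\gamma$. So $0$ is its mode, $r_z(a)\le1-\gamma$, and the left side is at least $1+\gamma$. This proves the claim.

Averaging the claim and using the hypothesis gives $\mathbb E[v_Z\mid A=a]\ge\gamma/2$ for $a\ne0$. By (5),

$$q\ln(1/q)\le2\,(J/\gamma+f).\tag{6}$$

Finally,

$$H(A)\le q\ln\frac1q+(1-q)\ln\frac1{1-q}+q\ln(k-1)\le q\ln\frac1q+q\,\bigl(1+\ln(k-1)\bigr).$$

The result follows from (4) and (6). ∎

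The quantities $J$ of the different variables add up to at most $\ln m$. This yields our main theorem.

**Theorem 1.** *Every nonempty set $C$ of candidates satisfies*

$$\ln|C|\le\kappa\left(\frac{\ln m}{\gamma}+\max_{x\in C}\sum_i\pi_i^x\,t_i\right).$$

*In particular, if each component has at most $t$ flat leaves, there are at most $m^{\kappa/\gamma}e^{\kappa t}$ candidates.*

*Proof.* Draw $X$ uniformly from $C$, and then draw a component $Z$ from $\pi^X$. By (1),

$$-\mathbb E\ln R_Z(X)\le-\mathbb E\ln\pi^X_Z=H(Z\mid X).$$

Adding $I(X;Z)$ to both sides gives

$$I(X;Z)-\mathbb E\ln R_Z(X)\le H(Z)\le\ln m.\tag{7}$$

Fix $j$ and condition on a value of $X_{<j}=(X_1,\dots,X_{j-1})$. Inequality (2) holds for each $x$, so it still holds after averaging over the $x$ with prescribed first $j$ coordinates. Hence Lemma 1 applies with $A=X_j$ and $r_z=r_{zj}$. Averaging its conclusion over $X_{<j}$, we obtain

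$$H(X_j\mid X_{<j})\le\frac\kappa\gamma\Bigl(I(X_j;Z\mid X_{<j})-\mathbb E\ln r_{Zj}(X_j)\Bigr)+\kappa\,\mathbb P(r_{Zj}\text{ is flat}).$$

Now sum over $j$. By the chain rules and (7),

$$\ln|C|=H(X)\le\frac\kappa\gamma\ln m+\kappa\,\mathbb E\,t_Z.$$

Since $\mathbb E\,t_Z$ is the average of $\sum_i\pi_i^xt_i$ over $x\in C$, the theorem follows. ∎

To find the candidates, we add one variable at a time. For $y\in D^j$, define $R_i(y)$ and $F_u(y)$ using only the first $j$ leaves of each component.

> **Candidate-Pruning Algorithm**
>
> - Let $C_0$ contain only the empty configuration.
> - For $j=1,\dots,n$, let $E_j=C_{j-1}\times D$. Let $C_j$ consist of those $y\in E_j$ for which the following linear system in $u$ is feasible:
> $$u\ge0,\qquad\sum_iu_i=1,\qquad F_u(y)\ge F_u(z)\ \text{ for all }z\in E_j.$$
> - Return an element of $C_n$ that maximizes $S$.

**Theorem 2.** *The algorithm solves MAP exactly in every mixture. If each component has at most $t$ leaves of margin less than $\gamma$, it runs in time $m^{O(\log k/\gamma)}\,k^{O(t)}\,s^{O(1)}$.*

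*Proof.* We show by induction that $C_j$ is the set of candidates for the first $j$ variables. This is clear for $j=0$. Suppose that $(y,a)\in D^{j-1}\times D$ maximizes $F_u$, where $u\ge0$ is nonzero. Put $u_i'=u_ir_{ij}(a)$. Then $y$ maximizes $F_{u'}$, and $u'\ne0$ because $F_u(y,a)>0$. Hence $y\in C_{j-1}$.

It follows that $E_j$ contains all maximizers of every such $F_u$. An element of $E_j$ is therefore optimal within $E_j$ exactly when it is optimal in $D^j$. This completes the induction and proves correctness.

By Theorem 1, each $C_j$ has size at most $Q=m^{\kappa/\gamma}e^{\kappa t}$. The algorithm solves at most $nkQ$ linear systems. Each has $m$ unknowns, $O(kQ+m)$ constraints, and coefficients of polynomial bit length. Since $\kappa=O(\log k)$, the time bound follows. ∎

The algorithm does not need to know $\gamma$ or $t$, and its final list serves all weights at once. For fixed $k$ and $\gamma$, it remains polynomial when each component has $O(\log s)$ arbitrary leaves.

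We next show that the exponent is optimal up to a constant factor. The Exponential Time Hypothesis (ETH) [9] asserts that, for some $\delta_0>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta_0N})$.

**Theorem 3.** *Fix $k\ge2$ and a rational $0<\gamma\le1/2$, and consider mixtures whose leaves all have margin at least $\gamma$.*

1. *There are such mixtures, with $m$ arbitrarily large, that have at least $m^{(\log_2k)/(10\gamma)}$ candidates.*
2. *Under ETH, MAP in such mixtures cannot be solved in time $O(s^{c(\log_2k)/\gamma})$, where $c>0$ does not depend on $k$ or $\gamma$.*

*Proof.* We use the encoding of clauses from [5], and imitate its uniform leaves by a small mixture of leaves that have a margin.

Let $b=\lfloor\log_2k\rfloor\ge\frac12\log_2k$. Use only $2^b$ of the values, and identify them with $\mathbb F_2^b$. Take a formula with $N$ variables and $h=O(N^3)$ clauses of at most three literals. Group the variables into $n=\lceil N/b\rceil\ge3$ blocks of $b$ bits, adding dummy variables if necessary. The blocks are the variables of the network.

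Let $\psi:\mathbb F_2^b\to\mathbb R$ have mean $1$ and be proportional to the function that equals $1$ at zero and $1-\gamma$ elsewhere. Its Fourier coefficients are nonnegative, and their sum is $\psi(0)\le1/(1-\gamma)\le4^\gamma$.

By [2], for every $\eta>0$ there is a multiset $Y\subseteq\mathbb F_2^{bn}$ of size $O((bn/\eta)^2)$ on which every nontrivial character has mean at most $\eta$ in absolute value. It can be constructed in time polynomial in $bn/\eta$. Take $\eta=4^{-\lceil\gamma n\rceil}/(3h)$. For any set $U$ of blocks, the function $\prod_{j\notin U}\psi(y_j)$ has constant Fourier coefficient $1$, and its coefficients are nonnegative with sum at most $4^{\gamma n}$. Therefore, for every $x$,

$$\Bigl|\,\frac1{|Y|}\sum_{y\in Y}\prod_{j\notin U}\psi(x_j+y_j)-1\Bigr|\le\frac1{3h}.\tag{8}$$

For each clause, choose a set $U$ of exactly three blocks that contains its variables. Create one component for each $y\in Y$ and each assignment to $U$ that satisfies the clause. On $U$, its leaves are the point masses of that assignment. For $j\notin U$, its leaf is $a\mapsto2^{-b}\psi(a+y_j)$, which has margin $\gamma$. Give all components the same weight.

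By (8), a fixed positive multiple of $S(x)$ is within $1/3$ of the number of clauses satisfied by $x$. So a MAP configuration satisfies as many clauses as possible. Both $m$ and $s$ are at most

$$\bar s=16^{\gamma n}N^{O(1)}=2^{4\gamma N/b}N^{O(1)}.$$

The construction takes time $O(\bar s^{\,c_0})$ for an absolute constant $c_0\ge1$.

For part 1, let $N=bn$ and use all $2N$ unit clauses. Given $x$, set to zero the weights of the components whose clause $x$ violates. Then $x$ is optimal. Hence all $2^{bn}$ configurations are candidates, while $m\le32^{\gamma n}$ for large $n$.

For part 2, suppose that an algorithm runs in time $O(s^a)$ with $a=c(\log_2k)/\gamma$. We must have $a\ge1$, since otherwise the algorithm cannot write its output when $m=1$. We then decide 3-SAT in time $O(\bar s^{\,c_0a})\le2^{8c_0cN}N^{O(1)}$. This contradicts ETH when $c<\delta_0/(8c_0)$. ∎

Not every tie causes hardness. If all leaves have parameter $1/2$ or $1$, for example, the all-one configuration is optimal. We now determine exactly which ties matter.

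Let $\Gamma$ be a finite set of rational distributions on $D$. Call $p\in\Gamma$ *resolved* if it has a mode $a$ such that $q(a)\ge q(b)$ for every mode $b$ of $p$ and every $q\in\Gamma$. A distribution with a unique mode is always resolved.

**Theorem 4.** *Consider networks of height at most two whose leaves belong to $\Gamma$. If every member of $\Gamma$ is resolved, MAP is solvable exactly in polynomial time. Otherwise there is $\delta>0$ such that MAP has no $m^\delta$-approximation algorithm unless P = NP, even for trees without evidence.*

*Proof.* Suppose first that every member is resolved. Write $b\preceq a$ if $q(b)\le q(a)$ for all $q\in\Gamma$. Let $D'$ contain one value from each maximal equivalence class of this preorder. Every value is dominated by a value in $D'$, so we may restrict the unobserved variables to $D'$.

Each $p\in\Gamma$ has a mode in $D'$. Suppose that $b$ and $b'$ are two such modes. Both are dominated by the mode that resolves $p$. By maximality both are equivalent to it, so $b=b'$. Thus, unless $|D'|=1$ and the problem is trivial, the finitely many restricted leaves all have positive margins. Theorem 2 applies with $t=0$.

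Now suppose that $p$ is not resolved, and let $M$ be its set of modes. For a distribution $q$, let $M_q$ be the set of values that maximize $q$ within $M$. Then $\bigcap_{q\in\Gamma}M_q=\emptyset$. Choose a minimal subfamily $q_1,\dots,q_h$ with empty intersection. Let $f=q_1$, and let $g$ be the average of $q_2,\dots,q_h$. By minimality, $M_g=\bigcap_{l\ge2}M_{q_l}$, so $M_f$ and $M_g$ are disjoint. In particular, neither $f$ nor $g$ vanishes on all of $M$.

Rescale $p$, $f$ and $g$ to have maximum $1$ on $M$. There are constants $0<\beta<1\le\Lambda$ such that

$$p\le\beta\ \text{ outside }M,\qquad fg\le\beta\ \text{ on }M,\qquad f,g\le\Lambda\ \text{ on }D.$$

We first obtain a constant gap. By [3, 16], there are constants $\Delta$ and $0<\alpha_0<\alpha_1$ for which the following is NP-hard: given a graph with $N$ vertices and maximum degree at most $\Delta$, distinguish independence number at least $\alpha_1N$ from independence number at most $\alpha_0N$. Taking disjoint copies, we may assume that $N$ is a large perfect square. Put $\eta=(\alpha_1-\alpha_0)/4$, and choose a constant $\ell$ with $\beta^\ell\le\eta^2$.

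Orient the edges, and introduce $\ell$ variables for each edge. For a vertex $v$, let $T_v(x)$ be a product with one factor per variable. The factor is $f$ if $v$ is the tail of the variable's edge, $g$ if $v$ is its head, and $p$ otherwise. Then $T_v\le B:=\Lambda^{\ell\Delta}$. Let $\bar T=\frac1N\sum_vT_v$.

Given an independent set, assign a value in $M_f$ to the variables of each edge whose tail is in the set, and a value in $M_g$ to all other variables. Every vertex of the set then has $T_v=1$. So in the first case $\max\bar T\ge\alpha_1$.

In the second case, take any $x$, and choose a constant $b_0$ with $B\beta^{b_0-\ell\Delta}\le\eta$. If at least $b_0$ variables have values outside $M$, then $T_v(x)\le\eta$ for all $v$. Otherwise, discard the at most $2b_0$ endpoints of the edges that carry such variables. For each remaining vertex, every factor of $T_v(x)$ is at most $1$. If two remaining vertices $v,v'$ are adjacent, then $T_v(x)T_{v'}(x)\le\beta^\ell\le\eta^2$. So the remaining vertices with $T_v(x)>\eta$ are independent. Either way, for large $N$,

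$$\bar T(x)\le\alpha_0+\eta+2b_0B/N\le\alpha_0+2\eta.$$

We amplify this gap by expander walks, as in [1]. There are explicit 8-regular graphs on every square number of vertices whose nontrivial normalized eigenvalues are bounded away from $1$ in absolute value [8, Section 8]. A constant even power of such a graph has constant degree and a transition matrix

$$P=\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}+E,\qquad E\text{ positive semidefinite},\qquad\|E\|\le\eta/B.$$

Take $K=\lceil\log_2N\rceil$ disjoint copies of the variables, and define

$$W(x^1,\dots,x^K)=\mathbb E\prod_{l=1}^KT_{v_l}(x^l),$$

where $v_1,\dots,v_K$ is the walk with transition matrix $P$ and a uniform start. Let $V_l$ be the diagonal matrix with entries $\sqrt{T_v(x^l)}$, and let $y_l=V_l\mathbf 1/\sqrt N$. Then $\|y_l\|^2=\bar T(x^l)$, and

$$W=y_1^{\mathsf T}Q_1\cdots Q_{K-1}\,y_K,\qquad Q_l=V_lPV_{l+1}=y_ly_{l+1}^{\mathsf T}+V_lEV_{l+1}.$$

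In the second case, $\|Q_l\|\le\alpha_0+3\eta=\alpha_1-\eta$. Hence $W\le(\alpha_1-\eta)^K$ everywhere.

In the first case, use the same good configuration in all copies. Then all $y_l$ equal one vector $y$, and all $Q_l$ equal one positive semidefinite matrix $Q$ with $y^{\mathsf T}Qy\ge\|y\|^4$. Jensen's inequality in an eigenbasis of $Q$ gives

$$W=y^{\mathsf T}Q^{K-1}y\ge\|y\|^{2K}\ge\alpha_1^K.$$

The ratio between the two cases is $N^{\Omega(1)}$.

There are $N^{O(1)}$ walks, and the product for each walk has at most $K\ell\Delta$ factors $g$. Expanding these factors gives at most $h^{K\ell\Delta}=N^{O(1)}$ products of rescaled members of $\Gamma$. After normalization, $W$ is therefore a mixture over $\Gamma$ with $m=N^{O(1)}$ components, and it can be constructed in polynomial time. The gap exceeds $m^\delta$ for some $\delta>0$. ∎

For binary variables, the dichotomy has no intermediate degree of approximability.

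**Corollary 1.** *Let $\Gamma$ be a finite set of rational Bernoulli parameters. If $\Gamma$ contains $1/2$, a smaller number and a larger number, then MAP at height two has no $m^\varepsilon$-approximation algorithm for any $\varepsilon<1$, unless P = NP. For every other $\Gamma$ it is solvable exactly in polynomial time.*

*Proof.* The stated condition says exactly that some member of $\Gamma$ is unresolved, so the second assertion follows from Theorem 4.

For the first, use the products $T_v$ of the preceding proof for an arbitrary graph on $N$ vertices, with $\ell=O(\log N)$ chosen so that $\beta^\ell\le N^{-2}$. Here $M=D$, so all factors are at most $1$. The sum $\sum_vT_v$ is proportional to a mixture over $\Gamma$ with $m=N$, and its maximum is at least the independence number. For any $x$, the vertices with $T_v(x)>1/N$ form an independent set of size at least $\sum_vT_v(x)-1$.

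Taking this set, or a single vertex if it is empty, turns an $m^\varepsilon$-approximation into a $2N^\varepsilon$-approximation for maximum independent set. But that problem is NP-hard to approximate within $N^{\varepsilon'}$ for every $\varepsilon'<1$ [21]. ∎

With one more level, a network can create its own ties by averaging two leaves. This accounts for the remaining rows of Table 1.

**Theorem 5.** *Fix $k$ and $\gamma$. In networks of height at most three whose leaves have margin at least $\gamma$, MAP has a $d$-approximation algorithm, where $d$ is the number of children of the root.*

*Conversely, fix two rational Bernoulli parameters, one below $1/2$ and one above, and let $\varepsilon<1$. Unless P = NP, trees with only these leaves admit no $d^\varepsilon$-approximation algorithm at height three, and no $2^{s^\varepsilon}$-approximation algorithm at height four.*

*Proof.* By Theorem 2, we can find an exact solution $x^i$ for each child $S_i$ of the root. If the root is a product, their concatenation is optimal. If it is a sum, the optimum is at most $\sum_iw_iS_i(x^i)\le d\max_iS(x^i)$.

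The uniform distribution is a rational convex combination of the two given leaves. Substituting this combination for every uniform leaf in Corollary 1 gives the lower bound at height three.

For height four, follow [5] and multiply $q$ copies of a height-three tree on disjoint variables. If the tree has size $s_0$, the product has size $s=O(qs_0\log(qs_0))$. So $s^\varepsilon\le q$ for some $q$ polynomial in $s_0$. A solution within a factor $2^{s^\varepsilon}\le2^q$ of optimal is within a factor $2$ on at least one copy. This contradicts the lower bound at height three. ∎

## 4 Perturbed Networks

Conaty, Mauá and de Campos [5] observed that their two algorithms differ less on learned networks than on networks obtained from their reduction. They suggested that features other than height affect the difficulty of MAP. We now show that, at height two, noise in the leaves is such a feature. The setting is that of smoothed analysis [20]. General smoothed bounds on Pareto sets [14] are polynomial for a fixed number of objectives, whereas here each of the $m$ components is an objective.

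Let the variables be binary. An adversary chooses log-odds $\mu_{ij}\in[-\infty,\infty]$ for the leaves. These are replaced by $\theta_{ij}=\mu_{ij}+\xi_{ij}$, where the $\xi_{ij}$ are independent with density $e^{-|\xi|/\sigma}/(2\sigma)$ and $0<\sigma\le1$. The resulting probabilities are rounded away from $1/2$ to rationals of any desired precision. The set of observed variables is fixed in advance, but their values and the mixture weights may depend on the noise.

A perturbed network can still have a constant fraction of flat leaves, so the time bound of Theorem 2 is not enough. We show that a component with many flat leaves disagrees with every other component on many variables, and so cannot interact much with any of them.

**Theorem 6.** *For every $0<\delta<1$, with probability at least $1-\delta$, all lists of the candidate-pruning algorithm have size $(2mn/\delta)^{O(1/\sigma)}$. In that event, MAP is solved exactly in time $(2mn/\delta)^{O(1/\sigma)}s^{O(1)}$.*

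*Proof.* If $1/\sigma\ge n$, the trivial bound $2^n$ suffices. So assume $1/\sigma<n$, and put

$$L=\ln\frac{2m^2n}{\sigma\delta},\qquad\eta=\sigma e^{-L},\qquad\gamma=1-e^{-\sigma}\ge\sigma/2.$$

Fix a prefix of the variables, and let $j$ range over it. Let $\tau_i$ count the $j$ with $|\theta_{ij}|<\sigma$. A leaf with log-odds $\theta$ has margin $1-e^{-|\theta|}$, and rounding does not decrease margins, so $t_i\le\tau_i$.

For $i\ne i'$, let $g_{ii'}$ count the $j$ for which $\theta_{ij}$ and $\theta_{i'j}$ have opposite signs and absolute values at least $\sigma$. At each such $j$, any configuration disagrees with the mode of one of the two leaves. Hence

$$R_i(x)R_{i'}(x)\le e^{-\sigma g_{ii'}}\qquad\text{for all }x.\tag{9}$$

An interval of length $2\sigma$ has noise probability at most $1-e^{-1}$, so $\mathbb P(|\theta_{i'j}|\ge\sigma)\ge e^{-1}$. A shift by $2\sigma$ changes the density by a factor of at most $e^2$. So each of the events $\theta_{ij}\ge\sigma$ and $\theta_{ij}\le-\sigma$ has probability at least $e^{-2}\,\mathbb P(|\theta_{ij}|<\sigma)$. By independence,

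$$\mathbb E\,g_{ii'}\ge e^{-3}\,\mathbb E\,\tau_i.$$

Both counts are sums of independent indicators. Markov's inequality, applied to $e^{\tau_i}$ and $e^{-g_{ii'}}$, shows that each of the bounds

$$\tau_i\le2\,\mathbb E\tau_i+L,\qquad g_{ii'}\ge\tfrac12\,\mathbb Eg_{ii'}-L$$

fails with probability at most $e^{-L}$. The bound $|\theta_{ij}|\ge\eta$ also fails with probability at most $e^{-L}$. Over all prefixes there are at most $2m^2n$ such bounds, so they all hold with probability at least $1-\delta$. Assume that they do. Then every component has a unique mode, and for all $i\ne i'$,

$$t_i\le4e^3(g_{ii'}+L)+L\le82\,(g_{ii'}+L).\tag{10}$$

Let $x$ be a candidate for the prefix that is not the mode of any component, and suppose $\pi_i^x>0$. Apply (2) at a variable where $x$ differs from the mode of component $i$. This gives $\pi_i^x\le e^{-\eta}\le1-\eta/2$. So some $i'\ne i$ has $\pi^x_{i'}\ge\eta/(2m)\ge e^{-2L}$. By (1) and (9),

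$$\sigma g_{ii'}\le\ln(1/\pi_i^x)+2L.$$

Substituting in (10) and averaging over $i$, we obtain

$$\sum_i\pi_i^x\,t_i\le82\left(\frac{\ln m+2L}{\sigma}+L\right)=O(L/\sigma).$$

By Theorem 1, there are $e^{O(L/\sigma)}$ such candidates. The modes of the components add at most $m$ more. Since $1/\sigma<n$, we have $L=O(\ln(2mn/\delta))$, and the bound on the lists follows. The running time follows as in Theorem 2. ∎

## 5 Conclusion

We showed that the hardness of MAP in height-two sum-product networks over a fixed domain comes from ties and near-ties in the leaves. When every leaf has margin $\gamma$, the worst-case number of possibly optimal configurations is $m^{\Theta(\log k/\gamma)}$ for $\gamma\le1/2$, and a pruning algorithm lists them with an exponent of optimal order under ETH. This gives a complete dichotomy for finite sets of leaves, moves each known inapproximability bound to networks one level taller, and yields a smoothed polynomial bound.

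Our results are asymptotic. The exponents are large for small margins, and we have not measured the size of the lists on learned networks. Two theoretical questions also remain open. One is the best approximation exponent for an unresolved set of leaves over three or more values. The other is whether Theorem 6 holds for Gaussian noise, since our proof needs a density that changes by a bounded factor under bounded shifts.
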